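# Short Threshold Tables and the Complexity of Wollmer's Model for Computer-Aided Instruction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wollmer's model asks how many correct responses to require at each of $N$ levels of difficulty so that a course is finished in minimum expected time. His solution is a table of thresholds for each level, and these tables can be exponentially long in the size of the data. It is shown here that, for $0<\varepsilon\le1$, tables with at most $1+4\varepsilon^{-1/2}\ln(4/p_1)$ entries give an expected time within a factor $1+\varepsilon$ of the minimum. Here $p_1$ is the initial probability of success at the hardest level. The bound does not depend on $N$, the learning rates or the costs. For $p_1\le1/8$ and $\varepsilon\le1/32$ it is best possible up to a constant factor. For rational data of length $L$, tables of this order of size are computed in time $\varepsilon^{-1/2}L^{O(1)}$. When $N$ is part of the input and the data are written in binary, finding an exactly optimal sequence is NP-hard. Under the Strong Exponential Time Hypothesis, the exponent $1/2$ in the running time cannot be lowered.

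## TABLE OF CONTENTS

I. Introduction
II. The Model
III. Limits on Computation
IV. Example
List of Symbols
References

## I. INTRODUCTION

The choice of what to teach next has long been treated as an optimization problem. Karush and Dear (1967) found an optimal rule for presenting independent items. Wollmer (1973) considered a hierarchy of levels in which each correct response improves the student's chances at the next harder level. He proved that an optimal policy may proceed from easy levels to hard ones. He also proved that the number of correct responses to require at a level is a non-decreasing step function of the success probability there, and he gave an algorithm that tabulates these functions.

Han, Chen, Jiang, Shi and Stevens (2026) studied a related model in which each concept is mastered once. They showed that choosing the order of the concepts is NP-hard in general, and polynomial when the prerequisites have bounded width. Neither result settles Wollmer's problem, where the levels form a single chain and the unknowns are the numbers of repetitions. Halman, Klabjan, Li, Orlin and Simchi-Levi (2014) gave general approximation schemes for monotone dynamic programs. In view of their work some approximation scheme is to be expected here, so the question of interest is the best possible rate.

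Wollmer's algorithm examines the possible numbers of responses one at a time. When learning is slow, both its work and its output can be exponential in the length of the data, even with two levels. The aim of this paper is to determine how far this can be improved. The results concern his model without alteration.

1. Step functions with $O(\varepsilon^{-1/2}\ln(4/p_1))$ steps give a cost within a factor $1+\varepsilon$ of the minimum. They are found with that order of arithmetic work per level, and the error does not accumulate over the levels (Theorem 3).
2. For $p_1\le1/8$ and $\varepsilon\le1/32$, this order of steps is necessary in the worst case (Theorem 4).
3. With binary data and an unrestricted number of levels, the error cannot be removed in polynomial time unless P = NP. Under the Strong Exponential Time Hypothesis, the exponent in $\varepsilon^{-1/2}$ is optimal even if a sequence is wanted for only one student (Theorem 8).

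Several known ideas are used. The deletion rule in Algorithm 1 is Wollmer's. Rounding at random so as to preserve means goes back to Raghavan and Thompson (1987), and the square-root rate for approximating a convex function is classical (see Rote, 1992). Truth assignments are encoded by residues as in Stockmeyer and Meyer (1973). Lemma 5 is a form of the hardness of simultaneous Diophantine approximation, which is due to Lagarias (1985). Sums of ratios like those of Section III were studied for real variables by Sadov (2022). The principal new device is a course in which exponentially many integer sequences tie, apart from a small term that can be prescribed.

## II. THE MODEL

### Mathematical Formulation

Level 1 is the hardest of the $N$ levels. An attempt at level $i$ costs $c_i>0$ and initially succeeds with probability $p_i$, where $0<p_1\le\dots\le p_N\le1$. A failure changes nothing. A success at level $i>1$ multiplies the failure probability at level $i-1$ by $1-q_i$. A success at level 1 ends the course.

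It is assumed that $0<q_n<1$ and $p_{n-1}<1$ for $2\le n\le N$. In the excluded cases a second success at level $n$ is useless, and the set $S_n$ below may be taken to be $\{0,1\}$.

After $k$ successes at level $n$, the expected number of attempts per success at level $n-1$ is
$$g_n(k)=\frac1{1-(1-p_{n-1})(1-q_n)^k}.$$
A *sequence* is a vector of non-negative integer *counts* $k=(k_1,\dots,k_N)$ with $k_1=1$. It requires $k_N$ successes at level $N$, then $k_{N-1}$ at level $N-1$, and so on. Its expected cost is
$$C(k)=\sum_{i=1}^{N-1}c_ik_i\,g_{i+1}(k_{i+1})+\frac{c_Nk_N}{p_N}.\tag{1}$$
By Wollmer's Theorem 2 and equation (3), the least expected cost over all policies is the minimum of (1).

Let $V_n(t)$ be the corresponding minimum when only levels $1,\dots,n$ are used and $1/p_n$ is replaced by $t$. Then
$$V_1(t)=c_1t,\qquad V_n(t)=\min_{k=0,1,\dots}\,[\,c_nkt+V_{n-1}(g_n(k))\,].\tag{2}$$
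A sequence is *$\varepsilon$-optimal* if its cost is at most $1+\varepsilon$ times the minimum. Throughout, $0<\varepsilon\le1$. When the data and $\varepsilon$ are rational, $L$ denotes their total length in binary.

### Some Solution Properties

Fix a level $n\ge2$. Write $g=g_n$, $\lambda=-\ln(1-q_n)$ and $\gamma=\sqrt\varepsilon/4$. For real $k\ge0$ define $\psi(k)>0$ by
$$\tanh^2\psi(k)=(1-p_{n-1})e^{-\lambda k}.$$
Then $g=\cosh^2\psi$, and $\psi$ decreases to zero. Differentiation gives
$$\psi'=-\frac\lambda4\sinh2\psi,\qquad g'=-\frac\lambda4\sinh^22\psi .\tag{3}$$
In particular $g$ is decreasing and convex.

For each positive integer $j$ with $j\gamma\le\psi(0)$, let $\kappa_j$ solve $\psi(\kappa_j)=j\gamma$. That is,
$$\kappa_j=[\ln(1-p_{n-1})-2\ln\tanh j\gamma]/\lambda.\tag{4}$$
Let $S_n$ consist of $0$ and the floors and ceilings of these numbers. Since $\psi(0)\le\frac12\ln(4/p_{n-1})$,
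$$|S_n|\le1+4\varepsilon^{-1/2}\ln(4/p_{n-1}).\tag{5}$$

**Lemma 1:** For each integer $k\ge0$ there is a random variable $Z$ with values in $S_n$ such that $\mathbb EZ\le k$ and $\mathbb Eg(Z)\le(1+\varepsilon/2)g(k)$.

**Proof:** If $k\in S_n$, take $Z=k$. If $k>\max S_n$, take $Z=\max S_n$. Then $\psi(Z)\le\gamma$, so $g(Z)\le\cosh^2\gamma\le1+\varepsilon/2$, while $g(k)\ge1$.

Otherwise $a<k<b$ for consecutive members $a,b$ of $S_n$. Since $b-a\ge2$, no $\kappa_j$ lies strictly between $a$ and $b$. Since also $b\le\lceil\kappa_1\rceil$, it follows that $b\le\kappa_1$. Thus $\beta=\psi(b)$ satisfies $\beta\ge\gamma$ and $\psi(a)\le\beta+\gamma$. From (3),
$$b-a\le\frac{4\gamma}{\lambda\sinh2\beta},\qquad g'(b)-g'(a)\le\lambda\gamma\sinh(2\beta+2\gamma)\cosh(2\beta+2\gamma).$$

Let $Z$ take the values $a,b$ with mean $k$. The chord of a convex function on $[a,b]$ exceeds the function by at most $(b-a)(g'(b)-g'(a))/4$. Hence
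$$\mathbb Eg(Z)-g(k)\le\gamma^2\,\frac{\sinh(2\beta+2\gamma)}{\sinh2\beta}\,\cosh(2\beta+2\gamma).$$
The fraction is at most $2\cosh2\gamma$ because $\beta\ge\gamma$. The last factor is at most $2e^{2\gamma}\cosh^2\beta$. As $\gamma\le1/4$, the right side is at most $2(e^{4\gamma}+1)\gamma^2g(b)\le8\gamma^2g(k)=\varepsilon g(k)/2$. Q.E.D.

**Lemma 2:** For every sequence $k$ there is a sequence with counts in $S_2,\dots,S_N$ whose cost is at most $(1+\varepsilon/2)C(k)$.

**Proof:** Replace $k_2,\dots,k_N$ by independent variables $Z_2,\dots,Z_N$ from Lemma 1, and put $Z_1=1$. By independence,
$$\mathbb E[Z_i\,g_{i+1}(Z_{i+1})]\le(1+\varepsilon/2)\,k_i\,g_{i+1}(k_{i+1}).$$
The last term of (1) does not increase in expectation. Thus $\mathbb EC(Z)\le(1+\varepsilon/2)C(k)$, and some value of $Z$ has the required cost. Q.E.D.

Note that none of the sets $S_2,\dots,S_N$ depends on $p_N$.

### General Algorithm

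The first algorithm carries out (2) with $k$ confined to $S_n$.

**Algorithm 1**

1. Set $W_1(t)=c_1t$. Perform steps 2 to 4 for $n=2,\dots,N$.
2. List $S_n$ in increasing order and compute $b_k=W_{n-1}(g_n(k))$ for each member. For $j<k$ write $t(j,k)=(b_j-b_k)/(c_n(k-j))$.
3. Place the members on a stack in increasing order. Before adding $k$, remove the top member as long as the top two members $i<j$ satisfy $t(j,k)\ge t(i,j)$.
4. Record the surviving members and the thresholds $t(i,j)$ between neighbors. This is the table for level $n$. It gives $W_n(t)=\min_{k\in S_n}(c_nkt+b_k)$ and the smallest minimizing count.

The second reads off a sequence for levels $1,\dots,n$.

**Algorithm 2**

1. Set $t=1/p_n$ and $k_1=1$.
2. For $i=n,n-1,\dots,2$, read $k_i$ from the table for level $i$ at $t$, and then replace $t$ by $g_i(k_i)$.

**Theorem 3:**

(a) The table for level $n$ has at most $1+4\varepsilon^{-1/2}\ln(4/p_{n-1})$ entries.

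(b) For every $n$ and every value of $p_n$ in $(0,1]$, Algorithm 2 gives an $\varepsilon$-optimal sequence for levels $1,\dots,n$. Each of its counts is a non-decreasing step function of $p_n$.

(c) All the tables are found with $O(N\varepsilon^{-1/2}\ln(4/p_1))$ arithmetic operations, comparisons, roundings and evaluations of elementary functions.

(d) For rational data, tables that satisfy (b), and satisfy (a) up to a constant factor, are found with $\varepsilon^{-1/2}L^{O(1)}$ bit operations.

**Proof:** For $j<k$, the line $c_nkt+b_k$ lies below $c_njt+b_j$ exactly when $t<t(j,k)$. A member $j$ removed in step 3 could be the smallest minimizer only if $t(j,k)\le t<t(i,j)$, which is impossible. The thresholds between the survivors decrease, so each survivor is best between its two thresholds. This justifies step 4, and (a) follows from (5).

By induction, $W_n(t)$ is the least cost with counts confined to $S_2,\dots,S_n$, and Algorithm 2 attains it. Lemma 2 gives $W_n(t)\le(1+\varepsilon/2)V_n(t)$. The count in each table is non-increasing in $t$, and each $g_i$ is decreasing. Raising $p_n$ therefore cannot lower $k_n$, hence cannot lower $k_{n-1}$, and so on. This proves (b).

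The arguments $g_n(k)$ in step 2 are monotone, so one pass through the preceding table gives all the $b_k$. In step 3 each member is added once and removed at most once. This proves (c).

For (d), note that $\lambda\ge2^{-L}$. Each number (4) can therefore be computed to within $1/4$ in time $L^{O(1)}$. Do this for $j$ up to an upper bound on $\psi(0)/\gamma$ of order $\varepsilon^{-1/2}\ln(4/p_{n-1})$. Keep the nearest integer and its two neighbors, discard negative values, and include $0$. The resulting set contains $S_n$.

On this set replace $g_n$ by rational values between $g_n$ and $(1+\varepsilon/4)g_n$, all with a common denominator $2^{O(L)}$. Taking running minima makes these values non-increasing and preserves both bounds. The algorithms can now be run exactly on numbers of length $L^{O(1)}$. The true cost of the output is at most $(1+\varepsilon/4)(1+\varepsilon/2)V_n\le(1+\varepsilon)V_n$. Finally, $N$ and $\ln(4/p_1)$ are $O(L)$. Q.E.D.

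If an optimal sequence is known to have all counts at most $K$, one may take $S_n=\{0,\dots,K\}$ instead. This gives Wollmer's exact solution with $O(NK)$ real operations. As in (d), it gives an $\varepsilon$-optimal sequence with $KL^{O(1)}$ bit operations.

### A Lower Bound for Two Levels

For $u,v>0$ define
$$E(u,v)=\frac uv-1-\ln\frac uv,\qquad \rho(u,v)=\frac{|u-v|}{\max(u,v)}=1-e^{-|\ln(u/v)|}.$$
The last form shows that $\rho$ satisfies the triangle inequality. Also,
$$E(u,v)=\int_v^u\frac{y-v}{yv}\,dy\ \ge\ \tfrac12\rho(u,v)^2.\tag{6}$$

**Theorem 4:** Let $0<p\le1/8$ and $\varepsilon\le1/32$. There is a two-level course with $p_1=p$ and the following property. Any set of counts that contains an $\varepsilon$-optimal $k_2$ for every $p_2\in[p,1]$ has at least $\frac1{24}\varepsilon^{-1/2}\ln\frac1{4p}$ members.

**Proof:** Take $\lambda=-\ln(1-q_2)=\varepsilon p$, $c_1=1$ and $c_2=2\lambda$. In terms of $y=g_2(k)$ and $t=1/p_2$, the cost is
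$$f(y)=y+2t\ln\frac{(1-p)y}{y-1},\qquad1<y\le1/p.$$
For $z\in[2,p^{-1/2}]$ choose $t=z(z-1)/2$, which lies in $[1,1/p]$. Then $f(z)\le2z$.

The derivative $f'(y)=1-z(z-1)/(y(y-1))$ has the sign of $1-z/y$ and at least its absolute value. Consequently
$$f(y)-f(z)\ge zE(y,z)\ge z\rho(y,z)^2/2.$$

Rounding up the real count that corresponds to $z$ adds at most $c_2t\le\varepsilon z$ to the cost. An $\varepsilon$-optimal count therefore has
$$f(y)\le(1+\varepsilon)(f(z)+\varepsilon z)\le f(z)+4\varepsilon z.$$
It follows that $\rho(y,z)^2\le8\varepsilon\le1/4$, and so $|\ln(y/z)|\le2\rho(y,z)\le6\sqrt\varepsilon$.

Thus one count serves an interval of values of $\ln z$ of length at most $12\sqrt\varepsilon$. The interval to be covered has length $\frac12\ln\frac1{4p}$. Q.E.D.

For $p\le1/8$ one has $\ln(4/p)\le5\ln\frac1{4p}$. In this range Theorem 3(a) is therefore sharp up to an absolute constant.

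## III. LIMITS ON COMPUTATION

Theorem 4 leaves open the possibility that a single sequence can be found much faster than a whole table. This section treats that question by a reduction from satisfiability.

The Strong Exponential Time Hypothesis (SETH), which originates with Impagliazzo and Paturi (2001), is the following assertion. For each $\eta>0$ there is a $w$ such that no algorithm decides, in time $O(2^{(1-\eta)\nu})$, the satisfiability of formulas in conjunctive normal form with $\nu$ variables and at most $w$ literals per clause.

Fix $w$ and such a formula, with at least one clause and no clause repeated. Assume that $\nu$ is large. All asymptotic notation refers to $\nu\to\infty$.

### Encoding a Formula

Let $B=2\nu+2$, and let $\|y\|$ be the distance from $y$ to the nearest integer. Given $r$, call an integer *admissible* if it has the form $\sum_{j=0}^{r-1}x_jB^j$ with digits $0\le x_j\le B-2$.

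**Lemma 5:** In time polynomial in $\nu$ one can find an integer $r\le\nu$ with $B^r=2^{\nu+o(\nu)}$, a rational $\Phi_0$, and a function
$$\Phi(x)=\sum_{l=1}^G\|x/m_l+\theta_l\|^2,$$
with positive integers $m_l$ and rationals $\theta_l$, such that the following hold.

(a) If the formula is satisfiable, then $\Phi(x)=\Phi_0$ for some admissible $x$.

(b) If it is not, then $\Phi(x)\ge\Phi_0+4/G$ for every integer $x$.

**Proof:** Put $b=\lceil\log_2\nu\rceil$ and divide the variables into $\lceil\nu/b\rceil$ groups of size at most $b$. By the prime number theorem, each group can be given its own prime between $2^b$ and $2^{b+1}$. The product $M$ of these primes is $2^{\nu+o(\nu)}$.

An integer $y$ defines a truth assignment, in which each group reads the lowest binary digits of the residue of $y$ modulo its prime. By the Chinese remainder theorem, every assignment arises from some $y$ with $0\le y<M$.

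Let $r$ be least with $B^{r-2}\ge M$. Then $r\le\nu$ and $B^r=2^{\nu+o(\nu)}$. Put $U=1+B+\dots+B^{r-1}$, and for each integer $x$ define the integer
$$y(x)=[x-(x\bmod B)\,U]/B.$$

Every $y$ with $0\le y<M$ equals $y(x)$ for an admissible $x$. To see this, consider $x=By+tU$ for $t=0,\dots,B-2$. Each such $x$ is less than $B^r$ and has $y(x)=y$. Modulo $B$, a digit of $x$ is the corresponding digit of $By$, plus $t$, plus a carry of 0 or 1. Each of the $r$ digits therefore equals $B-1$ for at most two values of $t$. Since $2r<B-1$, some $t$ gives an admissible $x$.

Now take one clause. Let $\chi(x)=1$ if the assignment defined by $y(x)$ violates it, and let $\chi(x)=0$ otherwise. Since $y(x+Ba)=y(x)+a$, the function $\chi$ has period $m$, where $m$ is $B$ times the product of the primes involved in the clause. Here $m\le B(4\nu)^w$.

Write $\Delta f(x)=f(x+1)-2f(x)+f(x-1)$. For $f(x)=\|x/m-1/2\|^2$, the value of $\Delta f(x)$ is $2/m^2-2/m$ when $m$ divides $x$, and $2/m^2$ at the other integers. Summation by parts over a period gives
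$$\sum_{\beta=0}^{m-1}(2-\Delta\chi(\beta))\,f(x-\beta)=\sum_{\beta=0}^{m-1}\Big(2f(\beta)-\frac{2\chi(\beta)}{m^2}\Big)+\frac2m\chi(x).\tag{7}$$
The multipliers on the left are non-negative integers with sum $2m$. The left side is thus a sum of $2m$ terms of the required form.

Let $\Phi$ be the sum of (7) over all clauses, and let $\Phi_0$ be the sum of the constant parts. Each violated clause adds $2/m\ge4/G$ to $\Phi_0$. Q.E.D.

Note that $G\ge2B$ and $0\le\Phi\le G/4$.

### A Ratio Problem

Define
$$\Lambda=(B-1)B^4G^2,\qquad A=\Lambda B^r,\qquad\alpha=(\Lambda A)^{-2}.$$
Put $d_{-1}=0$, and for $0\le j<r$ put
$$d_j=B^j/\Lambda,\qquad\delta_j=(d_j-d_{j-1})/(2\Lambda).$$
Since $B-1$ divides $\Lambda$, the ratio $B^j/\delta_j$ is an integer. It is at least $2\Lambda^2$. For $1\le l\le G$ choose $\omega_l\in[0,1)$ so that $A/m_l+\omega_l+\theta_l$ is an integer, and put
$$\mu_l=(\Lambda+1/m_l+\omega_l/A)^{-1}.$$

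Consider a path with positions $1,\dots,N+1$ and values $v_i$, where $v_1=v_{N+1}=A$. Every other position has a *spacing* $h_i$, and its value must be a positive integer multiple of $h_i$. The path is assembled from three kinds of block.

1. *Slide $j$* has $(B-2)\Lambda$ edges. Its interior positions have spacing $d_j$.
2. *Clamp $j$* has $2\Lambda$ edges, with values $z_0,y_1,z_1,\dots,y_\Lambda,z_\Lambda$ from left to right. The $z$ positions have spacing $B^j$. The $y$ positions, called *helpers*, have spacing $\delta_j$.
3. The *middle* has $2G$ edges, with values $z_0,y_1,z_1,\dots,y_G,z_G$. The $z$ positions have spacing 1, and $y_l$ has spacing $\mu_l$.

Consecutive blocks share an end position. Their order is
$$\text{slide }r-1,\ \text{clamp }r-1,\ \dots,\ \text{slide }0,\ \text{clamp }0,\ \text{middle},\ \text{clamp }0,\ \text{slide }0,\ \dots,\ \text{clamp }r-1,\ \text{slide }r-1.$$
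The end of a slide or clamp nearer the middle is its *inner* end, and the other is its *outer* end. All values in a slide $j$, including those at its ends, are multiples of $d_j$. Every spacing is at least $1/(2\Lambda^2)$. Since $N=2rB\Lambda+2G$, one has $N+1\le B^2\Lambda<\Lambda^2$.

Put $s_i=h_i$ at the helpers and $s_i=0$ at the other positions $i\le N$. The ratio problem is to minimize
$$F(v)=\sum_{i=1}^N\frac{v_i-s_i}{v_{i+1}}=N+\sum_{i=1}^NE(v_i,v_{i+1})-\sum_{i=1}^N\frac{s_i}{v_{i+1}}.\tag{8}$$
The two forms agree because the logarithms cancel. Write $T=N-d_{r-1}/A$.

The left slides are meant to choose the digits of an admissible $x$, and the right slides to undo the choice. The helpers make the total cost outside the middle exactly independent of $x$. The middle then measures $\Phi(x)$.

### Solution Properties of the Ratio Problem

Call a change $v_{i+1}-v_i$ *free* if it lies in $[-d_j,0]$ on the left slide $j$, in $[0,d_j]$ on the right slide $j$, or equals zero on any other edge. Let $\xi_i$ be the distance from the actual change to the set of free changes.

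Let $H_a=1+\frac12+\dots+\frac1a$, with $H_0=0$. The *slack* $\sigma_i$ of an edge is $E(v_i,v_{i+1})$ in the middle and $\frac12E(v_i,v_{i+1})$ in a clamp. On a slide $j$, with $v_i=ad_j$ and $v_{i+1}=bd_j$, it is
$$\frac ab-1-(H_{a-1}-H_{b-1})\ \text{ on the left},\qquad\frac ab-1-(H_a-H_b)\ \text{ on the right}.$$
Write $\sigma=\sum\sigma_i$.

Finally, let $e(a)$ be $H_a-\ln a-1/(2a)$ minus Euler's constant. The difference $e(a+1)-e(a)$ is the error of the trapezoid rule for $\int_a^{a+1}dy/y$, and $e(a)\to0$. Hence
$$0\le e(a+1)-e(a)\le\frac1{6a^3},\qquad|e(a)|\le\frac1{4a^2}.\tag{9}$$
To a slide $j$ with first value $u$ and last value $u'$ assign the number $e(u/d_j)-e(u'/d_j)$. Let $R$ be the sum of these numbers over all $2r$ slides.

**Lemma 6:**

(a) On every edge, $\sigma_i\ge\xi_i^2/(4\max(v_i,v_{i+1})^2)$, and $\sigma_i=0$ if $\xi_i=0$.

(b) $F(v)\ge T+\sigma+R$, with equality if $v$ is constant on each clamp.

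**Proof:** Outside the slides, (a) follows from (6). On a slide,
$$\sigma_i=\sum_l\frac{|l-b|}{lb},$$
where $\min(a,b)\le l<\max(a,b)$ on the left and $\min(a,b)<l\le\max(a,b)$ on the right. In each case the nonzero numerators are $1,2,\dots,\xi_i/d_j$, and the denominators are at most $\max(a,b)^2$. This proves (a).

For (b), note that up to a common constant,
$$H_{a-1}=\ln a-\frac1{2a}+e(a),\qquad H_a=\ln a+\frac1{2a}+e(a).$$
On either slide $j$, therefore, the sum of the terms $E$ equals the sum of the slacks, plus the slide's term in $R$, plus
$$\frac{d_j}{2v_{\rm inner}}-\frac{d_j}{2v_{\rm outer}}.$$

Substitute this in (8). The two ends of the path contribute $-d_{r-1}/A$. The remaining reciprocal terms, including those of the helpers, can be collected by clamps. Either clamp $j$ receives
$$\frac{d_j}{2z_{\rm outer}}-\frac{d_{j-1}}{2z_{\rm inner}}-\delta_j\sum_{l=1}^\Lambda\frac1{z_l}.\tag{10}$$
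The negative coefficients add up to $-d_j/2$. Thus (10) vanishes on a constant clamp, and it is always at least $-\frac{d_j}2\sum_l|1/z_l-1/z_{l-1}|$.

Write $z_{l-1}=aB^j$, $z_l=bB^j$ and $\rho=\rho(a,b)$. Distinct positive integers satisfy $\max(a,b)\le2|a-b|\min(a,b)$. Hence
$$\frac{d_j}2\Big|\frac1{z_l}-\frac1{z_{l-1}}\Big|=\frac{|a-b|}{2\Lambda ab}\le\frac{\rho^2}\Lambda.$$
By (6) and the triangle inequality,
$$\tfrac12[E(z_{l-1},y_l)+E(y_l,z_l)]\ge\rho^2/8.$$
As $\Lambda\ge8$, the half of the clamp's terms $E$ that is not counted in $\sigma$ compensates for (10). Q.E.D.

**Lemma 7:**

(a) If $F(v)\le T+G\alpha$, then every $v_i$ lies in $[A/2,2A]$, and $F(v)\ge T+\alpha(\Phi(x)-o(1/G))$ for some integer $x$.

(b) For every admissible $x$ there is a feasible $v$, with values in $[A/2,2A]$, such that $F(v)\le T+\alpha(\Phi(x)+o(1/G))$.

The error terms are uniform in $v$ and $x$.

**Proof:** Assume the hypothesis of (a). The first step is to locate the values. Every argument of $e$ in $R$ is at least $\Lambda$, so $|R|\le r/\Lambda^2$ by (9). Lemma 6(b) gives $\sigma\le G\alpha+r/\Lambda^2\le B/\Lambda^2$. Hence $N\sigma\le B^3/\Lambda=o(1)$.

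Put $X=\sum\xi_i$. By Lemma 6(a) and the Cauchy–Schwarz inequality,
$$X\le2v_{\max}\sqrt{N\sigma}=o(v_{\max}).$$
On either side, the free changes in slides $0,\dots,j-1$ total at most
$$Y_j=(B-2)(1+B+\dots+B^{j-1})\le(1-1/B)B^j,$$
where $Y_0=0$. They are downward on the left and upward on the right. Therefore
$$|v_i-A|\le X+Y_r\le X+A/\Lambda.\tag{11}$$
It follows that $v_{\max}=(1+o(1))A$, that all values lie in $[A/2,2A]$, and that
$$X\le4A\sqrt{N\sigma}.\tag{12}$$

The second step is to show that $R$ is small compared with $\sigma$. Pair each term of $R$ with its mirror image. The pair at the ends of the path cancels. Every other pair has the form $\pm[e(z/d)-e(z'/d)]$, where $z,z'$ are the values at corresponding ends of the two clamps $j$, and $0<d\le d_j$. There are at most two such pairs for each $j$.

Only slides $0,\dots,j-1$ lie between these two positions, so $|z-z'|\le X+Y_j$. If $z\ne z'$, then $|z-z'|\ge B^j$, and the bound on $Y_j$ gives $|z-z'|\le BX$. In that case also $d^2\le B^j|z-z'|/\Lambda^2$. From (9) and (12),
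$$|e(z/d)-e(z'/d)|\le\frac{4d^2|z-z'|}{3A^3}\le\frac{4B^{j+2}X^2}{3\Lambda^2A^3}\le\frac{22B^{j+2}N\sigma}{\Lambda^2A}.$$
Now $\sum_{j<r}2B^j\le B^r=A/\Lambda$ and $N\le B^2\Lambda$. Thus $|R|\le22B^4\sigma/\Lambda^2\le22\sigma/\Lambda$, and
$$F(v)\ge T+(1-22/\Lambda)\sigma.\tag{13}$$

The third step is to evaluate the middle. By (13), $\sigma\le2G\alpha$. Then (12) gives $X\le4\sqrt{2B^2G/\Lambda}<1$. The integers $z_0,\dots,z_G$ of the middle therefore have a common value $z=A-x$, and each $y_l$ is within 1 of it. By (11), $x/A=O(1/\Lambda)$. The slack of the middle is
$$\sum_{l=1}^G\frac{(z-y_l)^2}{zy_l}=\frac{1+O(1/\Lambda)}{A^2}\sum_{l=1}^G(z-y_l)^2.\tag{14}$$
By the choice of $\omega_l$,
$$z/\mu_l\equiv-(x/m_l+\theta_l)-\omega_lx/A\pmod1.$$
Also $\mu_l=(1+O(1/\Lambda))/\Lambda$. The squared distance from $z$ to the nearest multiple of $\mu_l$ is thus
$$\Lambda^{-2}\big(\|x/m_l+\theta_l\|^2+O(1/\Lambda)\big).$$
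Consequently (14) is at least $\alpha(\Phi(x)-O(G/\Lambda))$. It is at most $\alpha(\Phi(x)+O(G/\Lambda))$ when nearest multiples are used. Since $G/\Lambda=o(1/G)$ and $\Phi\le G/4$, part (a) follows from (13).

For (b), put $a_j=A-\sum_{l\ge j}x_lB^l$, so that $a_r=A$ and $a_0=A-x$. Give every position of both clamps $j$ the value $a_j$, which is a multiple of $B^j$ and of $\delta_j$.

On the left slide $j$, descend from $a_{j+1}$ to $a_j$ by $x_j\Lambda$ steps of size $d_j$, and make no change on the remaining edges. There are enough edges because $x_j\le B-2$. Reverse this on the right. In the middle use $z=A-x$ and nearest multiples $y_l$.

Then $R=0$, all slack outside the middle vanishes, and Lemma 6(b) holds with equality. Since $0\le x<A/\Lambda$, the estimate of (14) applies and gives (b). Q.E.D.

### Conversion to a Course

**Theorem 8:** Let the number of levels be part of the input, and let the data be rationals written in binary, with $0<p_1\le\dots\le p_N<1$.

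(a) Finding an optimal sequence is NP-hard. Unless P = NP, no algorithm finds an $\varepsilon$-optimal sequence in time $L^{O(1)}$.

(b) Under SETH, for no $\eta>0$ does an algorithm find an $\varepsilon$-optimal sequence in time $\varepsilon^{-1/2+\eta}L^{O(1)}$.

(c) Suppose the input also gives a number $K$ that bounds the counts of all optimal sequences. Under SETH, for no $\eta>0$ does an algorithm find an $\varepsilon$-optimal sequence in time $K^{1-\eta}L^{O(1)}$.

**Proof:** Let the levels be the positions $1,\dots,N$ of the ratio problem. Put $h_1=A$ and $s_{N+1}=A$. With a sequence $k$ associate the values $v_i=s_i+h_ik_i$ for $i\le N$, and $v_{N+1}=A$. Set $\zeta=A^{-10}$ and $\tau_i=\zeta^{2(N+1-i)}$, and define
$$c_i=\tau_ih_i,\qquad p_i=\tau_i(s_{i+1}+\zeta)\quad(i\le N),\qquad q_{i+1}=\tau_ih_{i+1}\quad(i<N).$$
All the $p_i$ and $q_i$ lie in $(0,1)$, and $p_i\le\tau_i/\zeta=\tau_{i+1}\zeta\le p_{i+1}$. Since $N$ and $\log A$ are polynomial in $\nu$, the course can be written down in polynomial time.

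Under the sequence $k$, let $P$ be the success probability used at level $i$, and put $y=\tau_i(v_{i+1}+\zeta)$. Then $y=p_i+k_{i+1}q_{i+1}$ for $i<N$, and $y=p_N$ for $i=N$. Hence
$$y/(1+y)\le1-e^{-y}\le P\le y.$$
Taking reciprocals and summing gives
$$F_\zeta(k)\le C(k)\le F_\zeta(k)+\zeta^2\sum_{i=1}^Nh_ik_i,\qquad\text{where }\ F_\zeta(k)=\sum_{i=1}^N\frac{h_ik_i}{v_{i+1}+\zeta}.\tag{15}$$

Note that $\alpha/G\ge A^{-5}$ and $N\le A^2$. Each $v$ in Lemma 7(b) comes from a sequence, and for that sequence $F_\zeta\le F$. By (15),
$$\min C\le T+\alpha(\Phi(x)+1/G)\quad\text{for every admissible }x.\tag{16}$$

In the other direction, suppose that $F_\zeta(k)\le N+1$. Then no level is skipped. For if $k_{i+1}$ were the first zero count, there would be two cases.

1. Position $i+1$ is not a helper. Then $v_{i+1}=0$, and term $i$ of $F_\zeta$ is at least $1/(2\Lambda^2\zeta)>N+1$.
2. Position $i+1$ is a helper of a clamp $j$. Then $v_{i+1}=\delta_j$ and $h_i=B^j$, so term $i$ is at least $B^j/(2\delta_j)\ge\Lambda^2>N+1$.

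Thus $v$ is feasible for the ratio problem. Since every $v_i\ge1/(2\Lambda^2)$,
$$F(v)\le(1+2\Lambda^2\zeta)F_\zeta(k)\le F_\zeta(k)+2A^{-6}=F_\zeta(k)+o(\alpha/G).\tag{17}$$

Now put $\varepsilon=\alpha/(G(N+1))$ and let $k$ be any $\varepsilon$-optimal sequence. The right side of (16) is at most $N+1$. Hence (15) and (16) give
$$F_\zeta(k)\le T+\alpha(\Phi(x)+2/G)\quad\text{for every admissible }x.\tag{18}$$
Taking $x=0$ shows that (17) applies and that $F(v)\le T+G\alpha$. By Lemma 7(a), every count is then at most $K=4\Lambda^2A$.

If the formula is satisfiable, (18) and Lemma 5(a) give
$$F_\zeta(k)\le T+\alpha(\Phi_0+2/G).$$
If it is not, (17) with Lemmas 7(a) and 5(b) gives
$$F_\zeta(k)\ge T+\alpha(\Phi_0+3/G).$$
The rational number $F_\zeta(k)$ can be computed exactly in polynomial time. Any $\varepsilon$-optimal sequence therefore decides satisfiability. With $w=3$ this proves (a).

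For each fixed $w$,
$$L=\nu^{O(1)},\qquad K=2^{\nu+o(\nu)},\qquad1/\varepsilon=2^{2\nu+o(\nu)}.$$
One may assume $\eta<1/2$. An algorithm as in (b) or (c) would then decide satisfiability in time $2^{(1-\eta)\nu+o(\nu)}$ for every $w$, contrary to SETH. Q.E.D.

Under SETH, both running times of Section II, $\varepsilon^{-1/2}L^{O(1)}$ and $KL^{O(1)}$, thus have the best possible exponent. The courses in this proof have many levels and exponentially small probabilities. No hardness is claimed for a fixed number of levels.

## IV. EXAMPLE

Take a two-level course with slow learning:
$$(c_1,c_2)=(1,\ 2\times10^{-6}),\qquad p_1=.07,\qquad q_2=10^{-6}.$$
The best real count satisfies $g_2(g_2-1)=c_2/(\lambda p_2)$. It rises from about 114,200 at $p_2=.07$ to about 620,600 at $p_2=1$. Since $g_2$ is strictly convex, each intermediate integer is the only optimal count for some $p_2$. The exact table therefore has more than 500,000 entries.

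For $\varepsilon=.01$, the bound (5) allows at most 162 entries. The same bound holds at every level of every course with $p_1=.07$, however many levels there are and however slow the learning is.

At $p_2=1$, Algorithm 2 selects a count next to $\kappa_{35}\approx629{,}650$. Its cost is about 3.2414, against a minimum of about 3.2412.

## LIST OF SYMBOLS

| Symbol | Meaning |
|---|---|
| $p_i,\ q_i,\ c_i$ | initial success probability, learning rate and cost per attempt |
| $k_i,\ C(k)$ | successes required at level $i$; expected cost of a sequence |
| $g_n(k)$ | expected attempts per success at level $n-1$ after $k$ successes at level $n$ |
| $S_n$ | counts examined at level $n$ |
| $V_n,\ W_n$ | least cost with unrestricted counts, and with counts in $S_2,\dots,S_n$ |
| $\varepsilon,\ L,\ K$ | relative error, input length and bound on the counts |
| $E,\ \rho$ | functions defined before (6) |
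| $\nu,\ B,\ r,\ G,\ \Phi$ | number of variables and the quantities of Lemma 5 |
| $v_i,\ h_i,\ s_i,\ F$ | values, spacings, offsets and cost in the ratio problem |
| $\Lambda,\ A,\ \alpha,\ T$ | constants of the ratio problem |
| $\xi_i,\ \sigma_i,\ R$ | excess change, slack and remainder in Lemma 6 |
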